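\documentclass{llncs}

\usepackage{a4wide}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tod}{\xrightarrow[d]{}}
\numberwithin{equation}{section}
\title{A short proof of the heavy traffic limit for a polling model with retrials and glue periods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We consider a cyclic polling model with Poisson arrivals and exponential retrials, in which a customer can only
join a queue during a glue period of fixed positive length that precedes the visit of the server. Service times
have finite second moments and switch-over times have finite means. Abidini, Dorsman and Resing found the limit of
the scaled steady-state joint queue length vector when the arrival rates grow proportionally and the load tends to
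one. Their proof relies on a limit theorem for nearly critical multitype branching processes. We give a short proof
of their result, at embedded as well as arbitrary time points, that uses no branching theory. The law of large
numbers and stationarity reduce a whole scaled cycle to a single random variable, its length. A balance equation
for the workload then gives a first-order linear differential equation for the transform of this variable, whose
solution is the transform of a gamma distribution.
\end{abstract}

\section{Introduction}

In a polling model one server divides its attention between several stations. Boxma and Resing
\cite{BoxmaResing} added \emph{retrials} and \emph{glue periods} to this model in order to describe optical
switches. Customers circulate in an orbit, and they obtain a place in the queue only by showing up in a time window
just before the server starts its visit. Generating functions for the model with any number of stations were derived
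by Abidini, Boxma and Resing \cite{ABR}, and a workload decomposition was obtained by Abidini et al.\ \cite{ABKKR}.

The behaviour of the model as the load $\rho$ tends to one was determined by Abidini, Dorsman and Resing \cite{ADR}.
At the start of a cycle, $1-\rho$ times the queue length vector converges in distribution to a fixed vector
multiplied by a gamma variable. At an arbitrary time point the shape parameter of the gamma variable goes up by
one, and the fixed vector is replaced by a random point of a piecewise linear path. This agrees with the averaging
principle of Coffman, Puhalskii and Reiman \cite{CPR1,CPR2}. The proof in \cite{ADR}, which is the only one we know
of, follows the method of van der Mei \cite{Mei}. The embedded queue length process is viewed as a multitype
branching process with immigration, as in Resing \cite{Resing}, and the gamma limit is taken from a theorem of
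Quine \cite{Quine}. To apply that theorem one has to differentiate the maximal eigenvalue of the mean matrix,
evaluate the second derivatives of recursively defined offspring generating functions, and compute the mean
immigration vector. Arbitrary time points are then reached by an asymptotic analysis of a generating function
from \cite{ABR}.

In this paper we prove the same limit theorems (Theorems 2--6 in the arXiv version of \cite{ADR}, whose numbering we
use) without Quine's theorem and without these computations. The only moment conditions are those needed for the
constants in the limit to be finite: second moments of the service times and first moments of the switch-over
times. The argument has three steps. First, after scaling, a cycle acts on the amounts of work at the stations
as a positive stochastic matrix, so stationarity confines every limit point to a half-line. Second, the transform of
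the total workload is the same at both ends of a cycle, and in the limit this is a differential equation for the
transform of the position on that half-line. Third, arbitrary time points are handled by integrating over the
same cycle.

The ingredients have earlier sources. Our balance equation is a form of the work decomposition of Boxma and
Groenendijk \cite{BG}. We obtain it by evaluating generating functions at the service time transforms, as Boxma,
Kella and Kosi\'nski \cite{BKK} do. Passing to the heavy traffic limit in the stationarity equation of an exponential
test function is the idea of Braverman, Dai and Miyazawa \cite{BDM} and of the transform method of Hurtado-Lange and
Maguluri \cite{HM}; see \cite{VJHM} for a survey. The picture of a fluid cycle with a length-biased duration appears in
Boon, van der Mei and Winands \cite{BMW}, and it is offered as an intuitive explanation in \cite[Section 6]{ADR}.
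The vectors that describe this cycle are also taken from \cite{ADR}. Our contribution is to show that the fluid cycle
and the workload balance together determine the limit, and that an elementary bound makes the argument rigorous.

Section 2 lists the textbook facts that we use. In Section 3 we describe the model and construct a stationary
cycle. Section 4 contains the core of the proof and gives the limit at the start of glue periods. The limits at
the other embedded time points and at arbitrary time points follow in Sections 5 and 6.

\section{Standard limit theorems}\label{sec:tools}

We write $\tod$ for convergence in distribution, and $f\sim g$ if $f/g\to1$. By $\Gamma(\alpha,1)$ we mean a random
variable with density proportional to $x^{\alpha-1}e^{-x}$ on $(0,\infty)$. Its Laplace-Stieltjes transform (LST) is
$(1+s)^{-\alpha}$, and for bounded measurable $g$ the form of the density gives
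\begin{equation}\label{eq:bias}
 \E\big[\Gamma(\alpha,1)\,g(\Gamma(\alpha,1))\big]=\alpha\,\E\big[g(\Gamma(\alpha+1,1))\big].
\end{equation}

The strong law of large numbers will be applied in the following form. Let $\Lambda$ be a function on the
non-negative reals or integers, bounded on bounded sets, with $\Lambda(t)/t\to a$ as $t\to\infty$. Then, as
$\eps\downarrow0$,
\begin{equation}\label{eq:lln}
 \eps t_\eps\to t\in[0,\infty)\qquad\text{implies}\qquad \eps\Lambda(t_\eps)\to at .
\end{equation}
This holds because for each $\gamma>0$ there is a constant $c$ with $|\Lambda(t)-at|\le\gamma t+c$ for all $t$.

We also use three results that can be found in \cite{Billingsley}.
\begin{itemize}
\item A tight sequence of distributions on $\mathbb{R}^N$ has a subsequence that can be realized by almost surely
(a.s.) convergent random vectors (Helly and Skorokhod).
\item The powers of a finite stochastic matrix with positive entries converge to the matrix whose rows all equal
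its unique stationary distribution.
\item If non-negative integrable random variables converge a.s.\ to an integrable limit, and their means converge to
the mean of that limit, then they converge in $L^1$ and are thus uniformly integrable (Scheff\'e).
\end{itemize}

\section{The polling model}

\subsection{Model description}\label{sec:model}

A server attends the stations $Q_1,\ldots,Q_N$ in cyclic order. At $Q_i$ it goes through a glue period of constant
length $G_i>0$, then a visit period, and then a switch-over period distributed as $S_i$, where $\E[S_i]<\infty$.
Customers of type $i$ arrive at $Q_i$ in a Poisson stream of rate $\lambda_i>0$. Their service times are distributed
as $B_i$, where $b_i:=\E[B_i]>0$ and $\E[B_i^2]<\infty$. The LSTs of $B_i$ and $S_i$ are $\tilde B_i$ and $\tilde S_i$.

A type-$i$ customer who arrives or retries in a glue period of $Q_i$ enters the queue of $Q_i$. At all other times
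the customer goes to the orbit of $Q_i$, and retries after an exponential time with rate $\nu_i>0$. A visit period
consists of the services of the customers in the queue. All interarrival, service, switch-over and retrial times
are independent. Hence the customers who are in the orbit of $Q_i$ when its glue period starts enter the queue
independently, each with probability
\[
 p_i:=1-e^{-\nu_iG_i}\in(0,1).
\]

The load is $\rho=\sum_i\lambda_ib_i<1$. In heavy traffic we take $\lambda_i=\rho\hat\lambda_i$ and let
$\rho\uparrow1$, with the $\hat\lambda_i$ and all other data fixed. The numbers $\hat\rho_i:=\hat\lambda_ib_i$
thus add up to one. These assumptions hold throughout the paper. We put
\[
 \eps:=1-\rho,\qquad r:=\sum_{i=1}^N\big(G_i+\E[S_i]\big),\qquad
 \theta:=\frac12\sum_{i=1}^N\hat\lambda_i\E[B_i^2].
\]
In \cite{ADR} the constant $\theta$ is written as $b^{(2)}/(2b^{(1)})$. Finally, $b$ and $\hat\lambda$ are the vectors
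with entries $b_i$ and $\hat\lambda_i$, and $e_i$ is the $i$-th unit vector.

\subsection{Construction of a stationary cycle}\label{sec:cycle}

A cycle starts at time $0$ with the glue period of $Q_1$ and ends at time $C$, when the next one begins.
Let $X^{(i)}$, $Y^{(i)}$ and $Z^{(i)}$ be the vectors of the numbers of customers of each type in the system at the
start of the glue, visit and switch-over period of $Q_i$, and let $X^{(N+1)}$ be this vector at time $C$. The visit to
$Q_i$ starts at time $\tau_i$, consists of $K_i$ services and has length $T_i$. The $2N$-dimensional vector $L(t)$ lists
the numbers in the $N$ queues at time $t$, including a customer in service, followed by the numbers in the $N$ orbits.

We generate the cycle from $X^{(1)}$, the switch-over times and the following processes, all independent of each
other. Among these, only $X^{(1)}$ depends on $\rho$.
\begin{itemize}
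\item $A_i$ is a Poisson process of rate $\hat\lambda_i$. The number of type-$i$ arrivals in $(0,t]$ is $A_i(\rho t)$.
\item $F_i(n)$ is the number of successes in the first $n$ of a sequence of independent trials with success
probability $p_i$. We let $K_i$ be $F_i(X_i^{(i)})$ plus the number of type-$i$ arrivals in the glue period of $Q_i$.
\item $\Sigma_i(n)$ is the sum of the first $n$ of a sequence of independent copies of $B_i$. These are the
successive service times at $Q_i$, so that $T_i=\Sigma_i(K_i)$.
\end{itemize}
Let $R_i(t):=\max\{n:\Sigma_i(n)\le t\}$. By the strong law there is an event of probability one on which
\eqref{eq:lln} applies to $A_i$, $F_i$, $\Sigma_i$ and $R_i$, with $a=\hat\lambda_i$, $p_i$, $b_i$ and $1/b_i$ respectively.

\begin{lemma}\label{lem:stat}
The Markov chain with transitions $X^{(1)}\mapsto X^{(N+1)}$ is ergodic. In steady state, with $p_*:=\min_ip_i$,
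\[
 \eps\,\E[b\cdot X^{(1)}]\le r/p_*\qquad\text{and}\qquad \eps\,\E[C]=r .
\]
\end{lemma}

\begin{proof}
Let $\E_x$ denote expectation given $X^{(1)}=x$. Going through the stations one by one shows that $\E_x[C]<\infty$.
On average the cycle contains $\lambda_j\E_x[C]$ arrivals and $\E_x[T_j]/b_j$ departures of type $j$. As
$\sum_j\E_x[T_j]=\E_x[C]-r$, we get
\begin{equation}\label{eq:drift}
 \E_x[b\cdot X^{(N+1)}]=b\cdot x+r-\eps\,\E_x[C].
\end{equation}
Since $\E_x[C]\ge\sum_jb_jp_jx_j$, the right-hand side is at most $(1-\eps p_*)\,b\cdot x+r$. For a system that starts
empty, the mean of $b\cdot X^{(1)}$ is therefore at most $r/(\eps p_*)$ in every cycle. The chain is irreducible and
aperiodic, because one step can lead from any state to $0$ and from $0$ to any state. The bound on the means rules out
transience and null recurrence, and by Fatou's lemma it also holds in steady state. Averaging \eqref{eq:drift}
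over the stationary distribution now gives $\eps\,\E[C]=r$. \qed
\end{proof}

From here on $X^{(1)}$ has the stationary distribution. We write $L$ for the vector of queue and orbit contents at an
arbitrary time point, and $V^{(i)}$ for this vector at an arbitrary time point in a visit period of $Q_i$. Their
distributions are the long-run time averages, which coincide with the limiting distributions whenever those exist.
They are given by the usual cycle formula (see \cite[Chapters VI and VII]{Asmussen}): for bounded $f$,
\begin{equation}\label{eq:cycle}
 \E[f(L)]=\frac1{\E[C]}\,\E\Big[\int_0^Cf(L(t))\,dt\Big],\qquad
 \E[f(V^{(i)})]=\frac1{\E[T_i]}\,\E\Big[\int_{\tau_i}^{\tau_i+T_i}f(L(t))\,dt\Big].
\end{equation}

\section{Heavy traffic analysis: queue lengths at the start of glue periods}

As in \cite{ADR}, define the vectors $\hat u^{(1)},\ldots,\hat u^{(N)}$ and $\hat u^{(N+1)}:=\hat u^{(1)}$ by
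\[
 \hat u^{(i)}_j:=\hat\lambda_j\Big(\frac{1-p_j}{p_j}+\hat\rho_j+\hat\rho_{j+1}+\cdots+\hat\rho_{i-1}\Big).
\]
The indices in the sum run cyclically, and all $N$ of them occur when $j=i$. Directly from this definition,
\begin{equation}\label{eq:u}
 p_i\hat u^{(i)}_i=\hat\lambda_i\qquad\text{and}\qquad
 \hat u^{(i+1)}=\hat u^{(i)}+\hat\lambda_i\,(b_i\hat\lambda-e_i).
\end{equation}
Because $b\cdot(b_i\hat\lambda-e_i)=0$, the constants
\[
 \delta:=b\cdot\hat u^{(i)}\qquad\text{and}\qquad\alpha:=r\delta/\theta
\]
do not depend on $i$.

\subsection{Preliminary lemmas}

We first show that a scaled cycle is determined by its starting point.

\begin{lemma}\label{lem:fluid}
Suppose that $\eps X^{(1)}$ converges a.s.\ to a finite random vector $x^{(1)}$ along a sequence $\rho\uparrow1$. Put
\begin{equation}\label{eq:fluid}
 k_i:=p_ix^{(i)}_i,\qquad x^{(i+1)}:=x^{(i)}+k_i\,(b_i\hat\lambda-e_i),\qquad i=1,\ldots,N.
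\end{equation}
Then a.s., for $i=1,\ldots,N$,
\[
 \eps Y^{(i)}\to x^{(i)},\qquad \eps K_i\to k_i,\qquad \eps T_i\to b_ik_i,\qquad
 \eps Z^{(i)}\to x^{(i+1)},\qquad \eps X^{(i+1)}\to x^{(i+1)}.
\]
\end{lemma}

\begin{proof}
If the end points of a time interval, multiplied by $\eps$, converge to $t$ and $t'$, then by \eqref{eq:lln} the
vector of arrivals in it, multiplied by $\eps$, converges to $(t'-t)\hat\lambda$. We use induction on $i$.
Suppose that $\eps X^{(i)}\to x^{(i)}$ and that $\eps T_1,\ldots,\eps T_{i-1}$ converge, so that $\eps\tau_i$ converges.
The glue period has vanishing scaled length, so its scaled arrivals vanish. Hence $\eps Y^{(i)}\to x^{(i)}$, and
\eqref{eq:lln} for $F_i$ and $\Sigma_i$ gives $\eps K_i\to k_i$ and $\eps T_i\to b_ik_i$. The scaled arrivals and
departures in the visit thus tend to $b_ik_i\hat\lambda$ and $k_ie_i$, which gives $\eps Z^{(i)}\to x^{(i+1)}$.
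Since $\eps S_i\to0$, the vector $\eps X^{(i+1)}$ has the same limit. \qed
\end{proof}

Stationarity leaves only one degree of freedom for the starting point.

\begin{lemma}\label{lem:collapse}
Every sequence $\rho\uparrow1$ has a subsequence along which the stationary cycles can be realized on one
probability space, together with a finite random variable $D\ge0$, such that a.s., for $i=1,\ldots,N$,
\begin{equation}\label{eq:collapse}
\begin{gathered}
 \eps X^{(i)}\to D\hat u^{(i)},\qquad \eps Y^{(i)}\to D\hat u^{(i)},\qquad \eps Z^{(i)}\to D\hat u^{(i+1)},\\
 \eps K_i\to D\hat\lambda_i,\qquad \eps T_i\to D\hat\rho_i,\qquad \eps C\to D .
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:stat} the vectors $\eps X^{(1)}$ are tight. We pass to a subsequence, realize them so that they
converge a.s.\ to some $x^{(1)}$, and build the cycles as in Section \ref{sec:cycle}. Let $M$ be the linear map
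$x^{(1)}\mapsto x^{(N+1)}$ defined by \eqref{eq:fluid}. By stationarity and Lemma \ref{lem:fluid}, $Mx^{(1)}$ has the
same distribution as $x^{(1)}$. The same is then true of $M^nx^{(1)}$ for all $n$.

In the coordinates $w_j=b_jx_j$, step $i$ of \eqref{eq:fluid} takes the fraction $p_i$ of $w_i$ and spreads it over
all coordinates in the proportions $\hat\rho_1,\ldots,\hat\rho_N$. This is the action of a stochastic matrix with
positive diagonal and positive $i$-th row. The product of the $N$ matrices has positive entries, because mass can
stay at $j$ until step $j$, move to any coordinate, and stay there. By \eqref{eq:u} we have
$M\hat u^{(1)}=\hat u^{(1)}$, so the stationary distribution of the product is $(b_j\hat u^{(1)}_j/\delta)_j$. Therefore
\[
 M^nx^{(1)}\to D\hat u^{(1)}\quad\text{as }n\to\infty,\qquad\text{where } D:=b\cdot x^{(1)}/\delta .
\]
It follows that $x^{(1)}$ is distributed as $D\hat u^{(1)}$. In particular it is a.s.\ a multiple of $\hat u^{(1)}$,
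and taking the inner product with $b$ shows that $x^{(1)}=D\hat u^{(1)}$. By \eqref{eq:u} we then have
$x^{(i)}=D\hat u^{(i)}$ and $k_i=D\hat\lambda_i$ in Lemma \ref{lem:fluid}. Since $C=\sum_i(G_i+T_i+S_i)$, this proves
\eqref{eq:collapse}. \qed
\end{proof}

It remains to find the distribution of the scaled cycle length $D$.

\begin{lemma}\label{lem:gamma}
The random variable $D$ in Lemma \ref{lem:collapse} is distributed as $\frac\theta\delta\,\Gamma(\alpha,1)$. In
particular, $\E[D]=r$.
\end{lemma}

\begin{proof}
Fix $s>0$ and put
\[
 z_j:=\tilde B_j(\eps s),\qquad \eta:=\sum_{j=1}^N\lambda_j(1-z_j),\qquad y_j:=\tilde B_j(\eta),\qquad
 H(n):=\prod_{j=1}^Nz_j^{n_j}.
\]
We have $0<\eta\le\rho\eps s$, so $0<z_j<y_j<1$. If $n$ is the vector of arrivals in a period of length $t$, then
$H(n)$ has mean $e^{-\eta t}$. A service at $Q_i$ thus removes a factor $z_i$ from $H$ and brings in an independent
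factor with mean $y_i$. Consequently,
\begin{gather*}
 \E[H(Y^{(i)})]=e^{-\eta G_i}\,\E[H(X^{(i)})],\qquad \E[H(X^{(i+1)})]=\tilde S_i(\eta)\,\E[H(Z^{(i)})],\\
 \E[H(Z^{(i)})]-\E[H(Y^{(i)})]=\E[\Delta_i],\qquad\text{where }
 \Delta_i:=H(Y^{(i)})\big((y_i/z_i)^{K_i}-1\big).
\end{gather*}
In a stationary cycle the changes in the mean of $H$ add up to zero, that is,
\begin{equation}\label{eq:balance}
 \sum_{i=1}^N\E[\Delta_i]=\sum_{i=1}^N\Big((1-e^{-\eta G_i})\,\E[H(X^{(i)})]+(1-\tilde S_i(\eta))\,\E[H(Z^{(i)})]\Big).
\end{equation}

We divide this equation by $\eps$ and take the limit along the subsequence. Expanding the $\tilde B_j$ to second order
gives
\begin{equation}\label{eq:eta}
 \eta=(1-\eps)(\eps s-\theta\eps^2s^2)+o(\eps^2)=\eps s-\eps^2s(1+\theta s)+o(\eps^2).
\end{equation}
The derivative of $\ln\tilde B_i$ tends to $-b_i$ at zero, so by the mean value theorem
\begin{equation}\label{eq:logs}
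 \ln(1/z_i)\sim\ln(1/y_i)\sim b_i\eps s,\qquad \ln(y_i/z_i)\sim b_i\eps^2s(1+\theta s).
\end{equation}
From \eqref{eq:collapse} and \eqref{eq:logs} we see that a.s.\ $H(X^{(i)})$, $H(Y^{(i)})$ and $H(Z^{(i)})$ all tend to
$e^{-s\delta D}$, and that
\[
 \Delta_i/\eps\to\hat\rho_i\,s(1+\theta s)\,De^{-s\delta D}.
\]
Moreover, $H(Y^{(i)})\le z_i^{K_i}$, because $Y^{(i)}_i\ge K_i$. Using $1-e^{-t}\le t$ and then $te^{-t}\le1$, we find
\begin{equation}\label{eq:bound}
 0\le\Delta_i\le y_i^{K_i}-z_i^{K_i}\le K_i\,y_i^{K_i}\ln(y_i/z_i)\le\frac{\ln(y_i/z_i)}{\ln(1/y_i)} .
\end{equation}
The last expression is deterministic, and it is $O(\eps)$ by \eqref{eq:logs}. As $0\le H\le1$, bounded convergence
applies on both sides of \eqref{eq:balance}. Since $(1-e^{-\eta G_i})/\eps\to sG_i$ and
$(1-\tilde S_i(\eta))/\eps\to s\E[S_i]$, the result is
\begin{equation}\label{eq:ode}
 (1+\theta s)\,\E\big[De^{-s\delta D}\big]=r\,\E\big[e^{-s\delta D}\big],\qquad s>0.
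\end{equation}

For $\phi(s):=\E[e^{-s\delta D}]$ this reads $(1+\theta s)\phi'(s)=-\alpha\theta\phi(s)$. Hence
$(1+\theta s)^\alpha\phi(s)$ is constant on $(0,\infty)$. As $D$ is finite, $\phi(0+)=1$. So
$\phi(s)=(1+\theta s)^{-\alpha}$, which is the LST of $\theta\,\Gamma(\alpha,1)$. \qed
\end{proof}

\subsection{The heavy traffic limit}

By Lemma \ref{lem:gamma}, the distribution of $D$ is the same for all the subsequences of Lemma \ref{lem:collapse}.
Every sequence $\rho\uparrow1$ contains such a subsequence. To prove any of the theorems below, it is therefore
enough to prove it along a sequence for which \eqref{eq:collapse} holds.

\begin{theorem}[{\cite[Theorem 2]{ADR}}]\label{thm:glue}
Under the assumptions of Section \ref{sec:model}, for $i=1,\ldots,N$,
\[
 (1-\rho)X^{(i)}\tod\frac\theta\delta\,\hat u^{(i)}\,\Gamma(\alpha,1)\qquad\text{as }\rho\uparrow1 .
\]
\end{theorem}

\begin{proof}
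Combine the first limit in \eqref{eq:collapse} with Lemma \ref{lem:gamma}. \qed
\end{proof}

\subsection{Discussion: connection with the workload decomposition}

The following comments explain the choice of $H$ and are not used in the proofs. The number $H(n)$ is the LST, at
$\eps s$, of the total work brought by the customers counted in $n$. In heavy traffic a service leaves the mean
workload almost unchanged, which is why $y_i/z_i-1$ is of order $\eps^2$. The services in a cycle, whose number is of order
$1/\eps$, then balance the effect of order $\eps$ of the glue and switch-over periods.

Equation \eqref{eq:ode} says that the size-biased version of the scaled workload $\delta D$ is distributed as
$\delta D$ plus an independent exponential variable with mean $\theta$. This is the heavy traffic form of the work
decomposition \cite{BG,ABKKR}. The workload at an arbitrary time point is size-biased, because the cycle length is
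proportional to it. The workload outside visit periods is not biased. The exponential term is the scaled
$M/G/1$ workload. Relations of this kind between size-biasing and independent sums are classical; see \cite{AGK}.

In \cite{ADR} the parameters of the gamma distribution come from the eigenvalue derivative, the second-order offspring
matrices and the immigration vector (Lemmas 3--5 there). Here they come from the scalar expansion \eqref{eq:eta}.
What remains of the branching computations is the identity \eqref{eq:u}, which corresponds to Lemma 2 there.

\section{Heavy traffic analysis: queue lengths at other embedded time points}

When the visit to $Q_i$ starts, its queue holds $K_i$ customers and the vector of orbit contents is
$Y^{(i)}-K_ie_i$. When the visit ends, all customers are in orbit.

\begin{theorem}[{\cite[Theorems 3 and 4]{ADR}}]\label{thm:embedded}
Under the assumptions of Section \ref{sec:model}, for $i=1,\ldots,N$ and as $\rho\uparrow1$,
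\[
 (1-\rho)\begin{pmatrix}K_i\\ Y^{(i)}-K_ie_i\end{pmatrix}\tod
 \frac\theta\delta\begin{pmatrix}\hat\lambda_i\\ \hat u^{(i)}-\hat\lambda_ie_i\end{pmatrix}\Gamma(\alpha,1),
 \qquad
 (1-\rho)Z^{(i)}\tod\frac\theta\delta\,\hat u^{(i+1)}\,\Gamma(\alpha,1).
\]
\end{theorem}

\begin{proof}
Both statements follow from \eqref{eq:collapse} and Lemma \ref{lem:gamma}. \qed
\end{proof}

\begin{remark}
By \eqref{eq:u} we have $\hat\lambda_i=(1-e^{-\nu_iG_i})\hat u_i^{(i)}$, the $i$-th entry of
$\hat u^{(i)}-\hat\lambda_ie_i$ is $e^{-\nu_iG_i}\hat u_i^{(i)}$, and
$\hat u^{(i+1)}=\hat u^{(i)}-\hat\lambda_ie_i+\hat\rho_i\hat\lambda$. These substitutions turn the vectors in this
section and the next into the ones displayed in \cite{ADR}.
\end{remark}

\section{Heavy traffic analysis: queue lengths at arbitrary time points}

For $0\le v\le1$ define the $2N$-dimensional vector
\[
 P_i(v):=\begin{pmatrix}(1-v)\,\hat\lambda_ie_i\\[2pt]
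 \hat u^{(i)}-\hat\lambda_ie_i+v\,\hat\rho_i\hat\lambda\end{pmatrix}.
\]
It lists the queue and orbit contents in a fluid cycle of length one, when a fraction $v$ of the visit to $Q_i$ has
elapsed. We can now prove the main result.

\begin{theorem}[{\cite[Theorems 5 and 6]{ADR}}]\label{thm:final}
Let $U$ be uniform on $(0,1)$, let $J$ take the value $i$ with probability $\hat\rho_i$, and let $U$, $J$ and
$\Gamma(\alpha+1,1)$ be independent. Under the assumptions of Section \ref{sec:model}, as $\rho\uparrow1$,
\[
 (1-\rho)V^{(i)}\tod\frac\theta\delta\,P_i(U)\,\Gamma(\alpha+1,1),\qquad i=1,\ldots,N,
\]
and
\[
 (1-\rho)L\tod\frac\theta\delta\,P_J(U)\,\Gamma(\alpha+1,1).
\]
\end{theorem}

\begin{proof}
We work along a sequence as in Lemma \ref{lem:collapse}. Let $f$ be continuous on $\mathbb{R}^{2N}$ with $|f|\le1$,
and put
\[
 I_i:=\eps\int_{\tau_i}^{\tau_i+T_i}f(\eps L(t))\,dt=\eps T_i\int_0^1f\big(\eps L(\tau_i+vT_i)\big)\,dv .
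\]
Suppose that $D>0$, so that eventually $T_i>0$, and let $0<v<1$. In the first $vT_i$ time units of the visit,
$R_i(vT_i)$ customers leave the queue and all arriving customers join the orbits. By \eqref{eq:lln} and
\eqref{eq:collapse}, the scaled number of these departures tends to $vD\hat\lambda_i$, and the scaled vector of
these arrivals tends to $vD\hat\rho_i\hat\lambda$. Hence $\eps L(\tau_i+vT_i)\to DP_i(v)$, and bounded
convergence in $v$ gives
\[
 I_i\to\hat\rho_i\,D\int_0^1f(DP_i(v))\,dv\qquad\text{a.s.}
\]
This also holds when $D=0$, because then $\eps T_i\to0$.

We have $\eps C\to D$ a.s., and $\E[\eps C]=r=\E[D]$ by Lemmas \ref{lem:stat} and \ref{lem:gamma}. By Scheff\'e's lemma
the variables $\eps C$ are uniformly integrable. Since $|I_i|\le\eps C$, we may take expectations in the last display.
With Lemma \ref{lem:gamma} and \eqref{eq:bias} this yields
\begin{equation}\label{eq:mean}
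 \E[I_i]\to r\hat\rho_i\,\E\Big[f\Big(\frac\theta\delta\,P_i(U)\,\Gamma(\alpha+1,1)\Big)\Big].
\end{equation}
The case $f=1$ shows that $\eps\,\E[T_i]\to r\hat\rho_i$. The glue and switch-over periods have total mean length $r$,
and $\E[C]=r/\eps$. The cycle formula \eqref{eq:cycle} therefore gives
\[
 \E[f(\eps V^{(i)})]=\frac{\E[I_i]}{\eps\,\E[T_i]}\qquad\text{and}\qquad
 \Big|\E[f(\eps L)]-\frac1r\sum_{i=1}^N\E[I_i]\Big|\le\eps .
\]
Both statements now follow from \eqref{eq:mean}. \qed
\end{proof}

\end{document}
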